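# Distances in Positive Simplex Adjacency Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Simplex algorithm pivots on positive entries only. We determine, up to a constant factor, how much longer paths between feasible bases can become when negative pivots are excluded. We construct unbounded, fully dimensional, irredundant collections of $N$ inequalities whose Simplex Adjacency graph has diameter $O(N)$, while the positive Simplex Adjacency graph is connected and has diameter at least $N^2/98$. Conversely, let $D$ be the diameter of any Simplex Adjacency graph. If two of its bases at distance $\ell$ can be joined by positive pivots at all, then $70D\ell$ positive pivots suffice. Our examples need more than $D\ell/8$. The components of all positive Simplex Adjacency graphs have diameter $O(N^2)$ if and only if the linear Hirsch conjecture holds for polyhedra.

*Key words:* Simplex Method, Degeneracy Graphs, Diameter, Hirsch Conjecture

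## 1. Introduction

The Simplex Adjacency graph $SA(P)$ of a constraint collection $P$ records all pivots between feasible bases. Its subgraph $SA(P)_+$ records the pivots on positive entries. The connectivity of such graphs has been studied in the setting of degeneracy; see Gal [3], Kruse [6], and Zörnig and Gal [12]. Sierksma and Tijssen [11] prove that $SA(P)$ is connected, and that $SA(P)_+$ is connected if the feasible region is bounded or has a nondegenerate vertex. In the bounded case their argument replaces each negative pivot by two positive ones. We show that in general the factor two has to be replaced by a factor of the order of the diameter of $SA(P)$, and that this order suffices within each component.

To our knowledge, the earlier lower bounds for undirected distances between feasible bases are linear in the number of inequalities. They come from counterexamples to the Hirsch conjecture; see Klee and Walkup [5], Santos [10], and Bérczi et al. [1]. Our bound is quadratic. It concerns reaching a prescribed basis of a degenerate vertex, and so does not refute the linear Hirsch conjecture. For pivots that must also be improving for a fixed objective, see Kukharenko and Sanità [7] and Sanità [9].

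## 2. Long Paths in Positive Simplex Adjacency Graphs

Let $P=\{Ax\le b;\ x\ge 0\}$ be nonempty, with $A\in R^{m\times n}$ and feasible region $pol(P)$. Including the slack variables, we write it as
$$\sum_{e\in E}x_ea_e=b,\qquad x\ge0 .$$
We identify variables with their columns, and write $B-f+e$ for $(B\setminus\{f\})\cup\{e\}$. Distances in $SA(P)$ and $SA(P)_+$ are denoted by $d$ and $d_+$, and $D$ is the diameter of $SA(P)$. Two bases of the same vertex satisfy $d(B,B')=|B\setminus B'|$.

For a basis $B$, let $z^B_f$ be the coefficient of $a_f$ in the representation $z^B$ of a vector $z$. We omit $B$ when it is clear. *Row $f$* is the functional $z\mapsto z_f$; its value at $a_e$ is a tableau entry. After replacing $f$ by $e$, the coefficients of $z$ are
$$\theta=z_f/(a_e)_f\ \text{ for } e,\qquad z_h-\theta (a_e)_h\ \text{ for } h\in B-f. \tag{1}$$

A *circuit* is a minimal dependent set of columns. It is *mixed* if its linear relation has coefficients of both signs, and *one-signed* otherwise. The circuit in $B+e$ is called the circuit of $e$, and also the circuit of any pivot in column $e$. It is mixed iff column $e$ has a positive entry. A *step* is an edge of $SA(P)$ with a mixed circuit.

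The first lemma is taken from the proof of Theorem 1(c) in [11].

**Lemma 1** *A step can be replaced by at most two positive pivots. If $pol(P)$ is bounded, every edge of $SA(P)$ is a step.*

**Proof.** Let $B\to B-f+e$ be a step on a negative entry. The ratio test gives a positive pivot $B\to B-g+e$. Since $f$ and $g$ have opposite signs in the circuit, replacing $f$ by $g$ is then a positive pivot, and it leads to $B-f+e$. A one-signed circuit gives a ray of $pol(P)$. ■

The next lemma uses a guided pivoting argument related to those in [1, 7].

**Lemma 2** *Let $X_0,\dots,X_\ell$ be a path in $SA(P)$. Then $X_0$ can be moved by $s$ steps to a basis $Y$ of the vertex of $X_\ell$, with $s+|Y\setminus X_\ell|\le \ell$. Each entering variable is positive at the vertex of some $X_i$.*

**Proof.** By induction, let $Y$ be obtained from $X_0,\dots,X_{\ell-1}$, so that $s+|Y\setminus X_\ell|\le\ell$. Let $x$ and $x'$ be the vertices of $X_{\ell-1}$ and $X_\ell$, and assume $x\ne x'$. Neither support contains the other, so the circuit $Z=\operatorname{supp}(x'-x)$ of $X_{\ell-1}\cup X_\ell$ is mixed. For $f\in Y$,
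$$x_f-x'_f=\sum_{g\notin Y}x'_g\,(a_g)_f . \tag{2}$$
The left side is positive for some $f$. Hence some $g\in\operatorname{supp}(x')\setminus Y$ has a positive entry.

If the circuit of $g$ is not $Z$, it contains some $h\notin X_{\ell-1}\cup X_\ell$. Replacing $h$ by $g$ is a step that stays at $x$, and we repeat the argument. If the circuit is $Z$, replacing the element of $X_{\ell-1}\setminus X_\ell$ by $g$ is a step to a basis of $x'$. Each of these steps decreases $|Y\setminus X_\ell|$. ■

**Lemma 3** *Let $C+u$ and $C+v$ be feasible bases with $b\in W=\operatorname{span}C$. If the support of some vertex is not contained in $W$, the two bases are joined by at most $2D+3$ steps.*

**Proof.** Let $\lambda$ be a functional with kernel $W$ and $\lambda(a_u)>0$. If $\lambda(a_v)>0$, one positive pivot suffices, so assume $\lambda(a_v)<0$.

Take a shortest path $C+u=X_0,\dots,X_\ell$ to a basis of a vertex $x'$ whose support is not in $W$. Apply Lemma 2 to $X_0,\dots,X_{\ell-1}$. Only columns in $W$ enter, so we arrive at a basis $Y=C_1+u$ with $C_1\subset W$.

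Since $\lambda(b)=0$, the vector $\sum_{a_g\notin W}x'_ga_g$ is a nonnegative combination of the vectors
$$w=a_g/\lambda(a_g)-a_h/\lambda(a_h)\in W,\qquad \lambda(a_g)>0>\lambda(a_h).$$
By (2), either some such $w$ has a positive coefficient, or some $g\in\operatorname{supp}(x')\setminus Y$ lying in $W$ has a positive entry. In the second case the circuit of $g$ lies in $W$. It therefore differs from $Z$, and we make the step from the proof of Lemma 2.

After at most $\ell\le D$ steps in all, the first case occurs. Then $C_1+u,\ C_1+g,\ C_1+h,\ C_1+v$ are joined by at most three steps. Finally, retrace the earlier steps with $v$ in place of $u$. ■

We now give the construction. Let $Q$ be a constraint collection in $y\in R^t$ without degenerate vertices, and let $\Delta$ be the diameter of its graph. Choose distinct vertices $c_0,\dots,c_k$ at pairwise distances at least $\gamma$. For $1\le j\le k$, let $g_j(y)$ be $\varepsilon$ minus the sum of the variables that are nonbasic at $c_j$. Take $\varepsilon>0$ so small that $g_j<0$ at all other vertices, and that the simplices $Q_j=pol(Q)\cap\{g_j\ge0\}$ are disjoint.

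Let $P$ consist of $Q$ and, for each $j$, the *group* of constraints
$$\begin{aligned}\eta_j-\xi_j-\xi_j'&\le0&&(\text{slack}:\eta_j')\\ g_j(y)-\xi_j-\xi_j'&\le0&&(\text{slack}:s_j)\\ \xi_j,\ \xi_j',\ \eta_j&\ge0.\end{aligned}$$

**Lemma 4** *For this collection, $SA(P)_+$ is connected and $D\le2\Delta+k+3$. For each $\ell$ with $1\le\ell\le k$, some vertex has two bases with $d=\ell$ and $d_+\ge(\ell+1)\gamma$.*

**Proof.** The nonbasic constraints of group $j$ must have rank three in $\xi_j,\xi_j',\eta_j$. So in a feasible basis, the nonbasic variables of the group are of one of three types:

1. three of $\xi_j,\xi_j',\eta_j,\eta_j'$, in which case $g_j(y)\le0$;
2. three of these and $s_j$, in which case $g_j(y)=0$;
3. one of $\xi_j,\xi_j'$, one of $\eta_j,\eta_j'$, and $s_j$, in which case $g_j(y)\ge0$.

At most one group is not of type 1. If group $j$ has type 2, then $t-1$ variables of $Q$ are nonbasic, and $y$ is a vertex of $Q_j$ other than $c_j$. If no group has type 2, then $t$ variables of $Q$ are nonbasic and $y$ is a vertex of $Q$. Define the *position* of the basis to be $c_j$ if $y\in Q_j$, and $y$ otherwise.

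Two adjacent bases either share $t-1$ nonbasic variables of $Q$, or have the same group of type 2. So their positions are equal or adjacent in the graph of $Q$.

Away from position $c_j$, exactly one of $\xi_j,\xi_j',\eta_j,\eta_j'$ is basic. Its row is the equation $\xi_j+\xi_j'=\eta_j+\eta_j'$. A positive pivot in this row exchanges $\xi_j$ with $\xi_j'$, or $\eta_j$ with $\eta_j'$.

Let $B$ be the basis at $c_0$ that contains all $\xi_j$. Obtain $B'$ by replacing $\xi_j$ by $\eta_j$ for $j\le\ell$. Then $d(B,B')=\ell$. Any positive path from $B$ to $B'$ starts at $c_0$, visits $c_1,\dots,c_\ell$ in some order, and returns to $c_0$. Its length is at least $(\ell+1)\gamma$.

Each variable of $B$ is positive at some vertex: $\xi_j$ at a vertex with $y=c_j$, and the others at the vertex of $B$. So no hyperplane through the origin contains the supports of all vertices. By Lemmas 3 and 1, every negative pivot can be replaced by positive ones. Since $SA(P)$ is connected [11, Theorem 2], so is $SA(P)_+$.

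Finally, a basis with a group of type 3 is adjacent to one without. The latter bases are given by a vertex of $pol(Q)\cap\{g_1,\dots,g_k\le0\}$ together with one of four choices for each group. This truncated polyhedron has diameter at most $2\Delta+1$, and changing a choice takes one pivot. Hence $D\le 2\Delta+k+3$. ■

As a small illustration, take $0\le y\le2$ and a single group with $g_1(y)=1-y$. At $y=2$, one negative pivot replaces $\xi_1$ by $\eta_1$. With positive pivots, $y$ has to run through $2,1,0,1,2$.

**Theorem 1** *For each power of two $t\ge4$ there is a constraint collection $P_t$ with $m=3t$ and $n=4t$ for which the following assertions hold.*

- (a) *$A$ has entries in $\{0,\pm1\}$, $b$ is integral, $pol(P_t)$ is unbounded and fully dimensional, and no inequality is redundant.*
- (b) *$SA(P_t)_+$ is connected, and $D\le3t+3$.*
- (c) *For $1\le \ell\le t$, some vertex has two bases with $d=\ell$ and $d_+\ge(\ell+1)t/2>D\ell/8$.*

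*In particular, $SA(P_t)_+$ has diameter at least $(m+n)^2/98$.*

**Proof.** Take $Q=[0,2]^t$, $k=t$ and $\varepsilon=1$. The rows of a Hadamard matrix of order $t$ and their negatives give $2t$ vertices at pairwise distances at least $t/2$. Choose $c_0,\dots,c_t$ among them. Then (b) and (c) follow from Lemma 4.

An interior point $y$ with large values of the new variables gives an interior point of $pol(P_t)$. Moreover, each inequality is the only binding one at some feasible point. For $s_j$, take an interior $y$ with $g_j(y)>0$. For the other inequalities, take all $\xi_j+\xi_j'$ large. ■

## 3. Forbidden Circuits in Simplex Adjacency Graphs

To show that Theorem 1 cannot be improved by more than a constant factor, we first study a problem without right hand side.

Let $(a_e)_{e\in E}$ be a finite family of vectors, and declare an arbitrary set of one-signed circuits *forbidden*. A *move* is a pivot whose circuit is not forbidden. It is *cheap* if the circuit is mixed, and *expensive* otherwise. Let $\delta$ be the maximum of $|B\setminus B'|$ over all pairs of bases.

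A basis of $S\subseteq E$ is a maximal independent subset of $S$. It *covers* $z$ if $z^B\ge0$. A vector is *rigid in $S$* if every basis of $S$ covers it. This is a vector analogue of the confluence property of Duffin [2] for series-parallel networks.

The *blocks* of $S$ are the connected components of its matroid; see Oxley [8]. Their spans form a direct sum. We write $z|_M$ for the component of $z$ on a union $M$ of blocks, and say that $z$ *meets* $M$ if $z|_M\neq0$. A vector is rigid iff all its components are.

For a basis $B$ of $S$ we have $\operatorname{rank}(S\setminus B)\le\delta$. If $S$ has only mixed circuits, every basis of $S$ is reached from $B$ by at most $\operatorname{rank}(S\setminus B)$ cheap moves.

**Lemma 5** *Let $z$ be rigid in $S$.*

- (a) *If $z^B_f>0$, then row $f$ of $B$ is nonnegative on $S$.*
- (b) *If $z$ meets the block $K$, then $K$ has only mixed circuits, and each element of $K$ has a positive coefficient in some $z^B$. The vectors rigid in $K$ are the nonnegative multiples of $z|_K$.*

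**Proof.** Part (a) follows from (1). For (b), assume $S=K$, and let $S_z$ be the union of the supports of all $z^B$.

Suppose that the circuit of some $e\notin B$ contains an $f$ with $z_f>0$. In (1) we have $\theta>0$, and all new coefficients are nonnegative. So each row with a positive entry in column $e$ had a positive coefficient, and each row with a negative entry acquires one. The circuit is therefore mixed and contained in $S_z$.

Now let $Z$ be any circuit that intersects $S_z$. Among the bases for which $\operatorname{supp}z^B$ intersects $Z$, take one that minimizes $|Z\setminus B|$. If this number exceeds one, some $e\in Z\setminus B$ can replace some $h\notin Z$. Afterwards the support is unchanged or contains $e$, a contradiction. So the previous paragraph applies to $Z$. Since $K$ is connected, $S_z=K$ and all circuits are mixed.

Let $z'$ be rigid, and take the largest $\mu\ge 0$ for which $z''=z'-\mu z$ is rigid. For some $B$ and $f$ we have $z^B_f>0=(z'')^B_f$. If $z''\ne0$, it is a nonnegative combination of elements of $K$ in which $f$ occurs. Row $f$ is nonnegative by (a), so $(z'')^B_f>0$, a contradiction. ■

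Call a basis $B$ of $S$ *free in $S$* if every element of $S$ lies in a basis reachable from $B$ by moves within $S$.

**Lemma 6** *Let $B$ be free in $S$, and let $z\in\operatorname{span}S$ not be rigid in $S$. Then a basis not covering $z$ is reached from $B$ by at most $2\operatorname{rank}(S\setminus B)$ moves within $S$, at most one of which is expensive.*

**Proof.** We use induction on $|S|$; the case $S=B$ is trivial. On a walk from $B$ that encounters all elements of $S$, let $r$ be the last new element. Then $B$ is free in $S_0=S-r$, and $r$ enters by a move at some basis of $S_0$. By induction we may assume that $z$ is rigid in $S_0$.

Let $S'$ be the union of the blocks of $S_0$ met by $z$, and let $S''=S_0\setminus S'$. Put $w=-a_r$, $w'=w|_{S'}$ and $w''=w|_{S''}$. By Lemma 5, $S'$ has only mixed circuits.

Some basis $B_1-f+r$, with $B_1$ a basis of $S_0$, does not cover $z$. Its coefficients are $-\theta$ for $r$ and $z_h-\theta w_h$ for the others, where $\theta=z_f/w_f$. Necessarily $z_f>0$, so $f\in S'$ and $w'\neq0$. Note that $\theta$ depends only on $B_1\cap S'$.

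*Case 1: $w''$ is not rigid in $S''$.* By induction, reach a basis of $S''$ in which $w_h<0$ for some $h$. Move cheaply to $B_1\cap S'$, and replace $f$ by $r$. This last move is cheap, and the coefficients $-\theta$ and $-\theta w_h$ have opposite signs.

*Case 2: $w'$ and $w''$ are rigid.* The blocks met by $w$ have only mixed circuits. By cheap moves in these blocks we reach a basis at which the circuit of $r$ is not forbidden. On the block of $f$, the components of $z$ and $w$ are positive multiples of each other. So some $h$ has $z_h>0$ and $w_h>0$. Replacing $h$ by $r$ gives $r$ a negative coefficient.

*Case 3: $w''$ is rigid and $w'$ is not.* If $w_f<0$, then $\theta<0$, and the negative coefficient of $z$ must lie in $S'$. Moving to $B_1\cap S'$ and replacing $f$ by $r$ then uses cheap moves only.

So let $w_f>0$. Call a basis of $S'$ *overlapping* if $z$ and $w'$ both have a positive coefficient in some row. Thus $B_1\cap S'$ is overlapping. If an overlapping basis does not cover $w'$, we go there and let $r$ enter in such a row. All these moves are cheap, and $r$ gets a negative coefficient.

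Suppose instead that all overlapping bases cover $w'$. Take one that overlaps in a row $i$, and replace $h$ by $g$ within $S'$. We claim that the result is overlapping. This is clear if $(a_g)_i=0$. Otherwise $(a_g)_i>0$ by Lemma 5(a). Replacing $i$ by $g$ gives an overlapping basis, which covers $z$ and $w'$. So if $(a_g)_h>0$, then (1) gives $z_h>0$ and $w'_h>0$, and our basis overlaps in row $g$. If $(a_g)_h<0$, the two coefficients in row $i$ do not decrease. This proves the claim. It follows that all bases of $S'$ are overlapping and $w'$ is rigid, a contradiction.

Cases 2 and 3 use at most $\operatorname{rank}(S_0\setminus B)+1$ moves. Case 1 uses at most $2\operatorname{rank}(S''\setminus B)+\operatorname{rank}(S'\setminus B)+1$. If $S'\subseteq B$, then $\operatorname{rank}(S\setminus B)=\operatorname{rank}(S''\setminus B)+1$, since $w'\ne0$. The stated bound follows in all cases. ■

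**Lemma 7** *Let $B\ne B'$ be joined by moves. Then one of the two can be changed so that $|B\setminus B'|$ decreases by one, using at most $8\delta+3$ moves of which at most two are expensive.*

**Proof.** Call such a sequence a *reduction*, and suppose that none exists. This assumption is symmetric in $B$ and $B'$. Let $C=B\cap B'$.

*Part 1: the shape of the tableau.* No element of $B'\setminus B$ has a positive entry at $B$, since it could then cheaply replace an element of $B\setminus B'$. So the submatrix with rows $B\setminus B'$ and columns $B'\setminus B$ is nonpositive. By symmetry, so is its inverse. It therefore has exactly one nonzero entry in each row and column.

Write $B\setminus B'=\{q_1,\dots,q_k\}$ and $B'\setminus B=\{r_1,\dots,r_k\}$ accordingly, and let $\lambda_i$ be row $q_i$ of $B$. Then row $r_i$ of $B'$ is a negative multiple of $\lambda_i$. We need two facts.

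- (i) For each $e$, at most one $\lambda_i(a_e)$ is nonzero.
- (ii) If $\lambda_i(a_e)<0$, then $e$ has no positive entry at $B$.

If (i) fails for $i$ and $j$, we may assume by symmetry that $\lambda_j(a_e)>0$. In that case, and also when (ii) fails, the sequence $B,\ B-q_i+e,\ B-q_i+r_i$ is a reduction by cheap moves.

Put $q=q_1$, $r=r_1$ and $\lambda=\lambda_1$. Let $U$, $U'$ and $G$ be the sets of elements on which $\lambda$ is positive, negative and zero. Rescale so that $\lambda=1$ on $U$ and $\lambda=-1$ on $U'$. Applying $\lambda$ to a linear relation shows:

- (iii) A circuit that intersects exactly one of $U$ and $U'$ is mixed.

So a path from $B-q+u$ to $B-q+v$, with $u\in U$ and $v\in U'$, extends by at most two cheap moves to a path from $B$ to $B-q+r$. By (i), the vectors $w_{uv}=-a_u-a_v$ lie in $\operatorname{span}C$.

*Part 2: the rigid blocks.* Let $T$ be the union of the bases of $G$ reachable from $B-q$ by moves within $G$. Each $w_{uv}$ is rigid in $T$. Otherwise we replace $q$ by $u$, use Lemma 6 to reach a basis not covering $w_{uv}$, replace $u$ cheaply by $v$, retrace, and replace $v$ by $r$. This would be a reduction with at most $4\delta+3$ moves.

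Let $S$ be the union of the blocks of $T$ met by some $w_{uv}$. Its circuits are mixed, so by (ii) every $\lambda_j$ is nonnegative on $S$. Each element of $S$ occurs in a nonnegative representation of some $w_{uv}$ by elements of $S$, and $\lambda_j(w_{uv})=0$. Hence $S\subset\operatorname{span}C$, and $C\cap S$ is a basis of $S$.

Define $T^*$ and $S^*$ in the same way from $B'-r$. All bases of $S$ are reached from $C\cap S$ by cheap moves, so $S\subseteq T^*$. The representations just mentioned then show that $S\subseteq S^*$. By symmetry, $S=S^*$.

For each block $K$ of $S$, choose $f_K\in C\cap K$ on which the nonzero rigid vectors of $K$ have a positive coefficient. Let $L$ be the union of the blocks met by some difference $a_u-a_{u'}$ with $u,u'\in U$. Define $L'$ similarly from $U'$. These differences are differences of vectors $w_{uv}$. By Lemma 5(b), such a difference meets $K$ iff its coefficient on $f_K$ is nonzero.

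Below we compute modulo columns that remain in the basis. A pivot that is cheap in such a quotient is cheap in the original family.

*Part 3: $L$ and $L'$ are disjoint.* Suppose that $K\subseteq L\cap L'$, and put $f=f_K$. Modulo $B-q-f$ we have
$$a_f=(1,0),\qquad a_u=(\alpha_u,1),\qquad a_v=(\beta_v,-1),\qquad \alpha_u+\beta_v\le0 .$$
Choose elements with $\alpha_{u'}<\alpha_u$ and $\beta_{v'}<\beta_v$, and consider
$$\{f,u'\},\ \{u,u'\},\ \{u',v'\},\ \{v,v'\},\ \{f,v'\}.$$
The first and last pivots are cheap by (iii). The vector $a_u-a_{u'}$ is a positive multiple of $a_f$, and $a_u+a_{v'}$ is a negative one. So the circuit $\{u,u',v'\}$ is mixed, and likewise $\{u',v,v'\}$. This gives a reduction.

Hence $L\cap L'=\emptyset$. With $p=a_q+w_{qr}|_L$ we obtain, for all $u\in U$ and $v\in U'$,
$$a_u=p-w_{ur}|_L,\qquad a_v=-p-w_{qv}|_{S\setminus L}. \tag{3}$$

*Part 4: the first new element.* On a path of moves from $B$ to $B'$, let $e$ be the first element outside $T\cup U$ to enter. The space is the direct sum of $\operatorname{span}(S\cup U)$ and $\operatorname{span}(T\setminus S)$. So $e$ enters at a basis $B_1\cup B_2$, where $B_1$ is a basis of $S\cup U$ and $B_2$ is reachable from $(B-q)\setminus S$ within $T\setminus S$. Let $y$ be the component of $-a_e$ in $\operatorname{span}(S\cup U)$.

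We claim that $y$ is not rigid in $S\cup U$. Suppose it is.

- If $e\in G$, then $\lambda(y)=0$, so $y^{B_1}$ involves only elements of $S$. Extend these to a basis of $S$. Together with $B_2$ this is a basis of $G$, reachable from $B-q$, at which $e$ has the same circuit. So $e\in T$, a contradiction.
- If $e\in U'$, then $y=-a_e$. Extend the support of $y^{B_1}$ by elements of $S$ to a basis of $S\cup U$. Its rows that belong to $U$ are nonnegative by Lemma 5(a), and their sum is $\lambda$. So they vanish on $\operatorname{span}S$, which contains all $a_u-a_{u'}$. Hence there is only one such row $u$. We move cheaply to this basis, replace $u$ by $e$ along the same circuit as before, and retrace. This gives a reduction.

The claim follows. We now distinguish two possibilities.

If $e\in U'$, then (3) shows that $p$ is not rigid in $L\cup U$.

If $e\in G$, then $e\notin T$ implies that $y$ is rigid in $S$ and that all $\lambda_j(a_e)\le0$. Suppose that $\lambda_j(a_e)<0$ for some $j$. Since $S\cup U$ has only mixed circuits, at most $\delta$ cheap moves within it give $e$ a positive entry. We then replace $q_j$ by $e$ and $e$ by $r_j$, and retrace, obtaining a reduction. Hence $a_e\in\operatorname{span}C$. Moreover, $y|_L$ is rigid in $L$ but not in $L\cup U$. In particular it is nonzero, so $e$ has a negative entry in a row $f=f_K$ with $K\subseteq L$.

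We show that in this second possibility $y$ does not meet $L'$. Otherwise $e$ also has a negative entry in a row $f'=f_{K'}$ with $K'\subseteq L'$. Modulo $B-q-f-f'$, use the coordinates given by $a_f,a_{f'},p$. By (3),
$$a_u=(\alpha_u,0,1),\qquad a_v=(0,\beta_v,-1),\qquad \alpha_u,\beta_v\le0 .$$
The first two coordinates of $a_e$ are negative and the third is zero. Choose $\alpha_{u'}<\alpha_u$ and $\beta_{v'}<\beta_v$, and consider
$$\{f,f',u'\},\ \{u,f',u'\},\ \{e,f',u'\},\ \{e,f',v'\},\ \{e,v,v'\},\ \{f,v,v'\},\ \{f,f',v'\}.$$
The third pivot is cheap, since the first coordinate forces opposite signs on $e$ and $u'$. The others are cheap by (iii). This is again a reduction.

*Part 5: combining the two sides.* From now on all pivots take place in $\operatorname{span}(C+q)=\operatorname{span}(C+r)$. We work modulo $C\setminus(L\cup L')$, so the space becomes
$$\operatorname{span}L\oplus\operatorname{span}L'\oplus Rp .$$
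Put $H=L\cup U$ if $e\in U'$, and $H=(L\cup U)+e$ if $e\in G$. Then $H$ spans $\operatorname{span}L\oplus Rp$, and $X_0=(C\cap L)+q$ is free in $H$ by cheap moves alone.

The vector $p$ is not rigid in $H$. For $e\in U'$ this was shown in Part 4. For $e\in G$, choose $u'$ with $(w_{u'r})_f>0$. At the basis $(C\cap L)+u'$, row $f$ is positive on $p$ and negative on $a_e$, so Lemma 5(a) applies.

Apply Lemma 6 with all one-signed circuits forbidden. At most $2\delta$ cheap moves lead from $X_0$ to a basis $X$ of $H$ that does not cover $p$. As $\lambda(p)=1$ and $\lambda\ge0$ on $H$, the representation $p^X$ has both signs.

Now apply the same argument starting from $B'$. The role of $p$ is played by $a_r+w_{qr}|_{L'}$, which equals $-p$ in our quotient. We obtain a set $H'$ spanning $\operatorname{span}L'\oplus Rp$. We also obtain at most $2\delta$ cheap moves from $Y_0=(C\cap L')+r$ to a basis $Y$ of $H'$ for which $p^Y$ has both signs.

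The union of a basis of $H$ and a basis of $H'$ contains exactly one circuit, formed by the two supports of $p$. This circuit is mixed if one of the two bases is $X$ or $Y$. Choose $g\in\operatorname{supp}p^X$ and $g'\in\operatorname{supp}p^Y$. Let $\Rightarrow$ denote one of the two paths just found, or its reverse, and let $\to$ denote a single cheap move. Then
$$\begin{aligned}X_0\cup(Y_0-r)&\Rightarrow X\cup(Y_0-r)\to(X-g)\cup Y_0\\&\Rightarrow(X-g)\cup Y\to X\cup(Y-g')\\&\Rightarrow X_0\cup(Y-g')\to(X_0-q)\cup Y\\&\Rightarrow(X_0-q)\cup Y_0 .\end{aligned}$$
This takes $B$ to $B-q+r$ in at most $8\delta+3$ cheap moves, the final contradiction. ■

## 4. Diameters of Positive Simplex Adjacency Graphs

We return to a constraint collection $P$. Fix a vertex $x^*$ with support $I$, and apply Section 3 to the columns outside $I$, taken modulo $\operatorname{span}I$. The bases of this family correspond to the bases of $x^*$. So $\delta\le D$, and every cheap move is a step.

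A one-signed circuit of the family, with coefficients $\rho_e>0$, determines a vector $z=-\sum\rho_ea_e\in\operatorname{span}I$. We forbid the circuit iff $z\in\operatorname{cone}(\operatorname{supp}x)$ for every vertex $x$ of $pol(P)$.

**Lemma 8**

- (a) *Two bases of $x^*$ in the same component of $SA(P)_+$ are joined by moves.*
- (b) *An expensive move can be replaced by at most $6D+7$ steps.*

**Proof.** (a) Let $XX'$ be a positive edge, at any vertex. The set $(X\cup X')\setminus I$ contains no forbidden circuit. Otherwise, writing its vector $z$ in terms of the support of the vertex of $X$ would give a nonzero nonnegative relation on $X\cup X'$, whose only circuit is mixed.

So all bases of the quotient family contained in $(X\cup X')\setminus I$ are joined by moves. Along a positive path, two consecutive sets of this form share a set $X\setminus I$, which contains such a basis.

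(b) Let the move be $C+u\to C+v$, with $I\subseteq C$ and with circuit $F+u+v$ in the quotient. Put $W=\operatorname{span}C$, and let $V$ be the span of the supports of all vertices. If $V\not\subseteq W$, Lemma 3 applies. So assume $V\subseteq W$.

Let $P_W$ be the system in $W$ obtained by keeping only the columns in $W$. It has the same vertices as $P$. Its SA-graph has diameter at most $D$: along a path $X_i$ in $SA(P)$, the sets $X_i\cap W$ can be extended successively to bases of $W$ that are equal or adjacent. Steps in $P_W$ remain steps when $u$ or $v$ is added to the basis.

Put
$$y=-\rho_ua_u-\rho_va_v=z+\sum_{f\in F}\rho_fa_f .$$
If a feasible basis $C_1$ of $P_W$ does not cover $y$, then $C_1+u\to C_1+v$ is a step. It therefore suffices to reach such a basis from $C$ in $3D+3$ steps, since we can retrace them afterwards.

Call a feasible basis $C_1$ of $P_W$ *good* if it does not cover $y$, or if it has a row $f$ with $y_f>0$ that vanishes on $b$ but not on $V$. Such a row is negative at some column $g$ in the support of a vertex. Then $C_1-f+g$ is feasible and does not cover $y$. By Lemma 3, applied to $P_W$, it is reached in at most $2D+3$ steps. So we only need to reach a good basis in $D$ steps.

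Suppose that $C$ is not good. Then the rows in $F$ vanish on $V$. Since the circuit is not forbidden, there is a vertex $x$ with $z\notin\operatorname{cone}(\operatorname{supp}x)$. By Lemma 2 we reach a basis $C_1$ of $x$ in at most $D$ steps in which only columns in $V$ enter. The elements of $F$ stay basic and keep their rows.

Some $f\in C_1$ has $z_f<0$, or has $z_f>0$ and $x_f=0$. As $z\in V$, row $f$ does not vanish on $V$. Hence $f\notin F$ and $y_f=z_f$, so $C_1$ is good. ■

**Theorem 2** *Let $P$ be any nonempty constraint collection, and let $D$ be the diameter of $SA(P)$. If $B$ and $B'$ lie in the same component of $SA(P)_+$, then*
$$d_+(B,B')\le70\,D\,d(B,B').$$
*In particular, every component of $SA(P)_+$ has diameter at most $70D^2$.*

**Proof.** Let $\ell=d(B,B')\ge1$. By Lemma 2, $s$ steps lead from $B$ to a basis $Y$ of the vertex of $B'$, with $|Y\setminus B'|\le\ell-s$. By Lemmas 1 and 8(a), $Y$ and $B'$ are joined by moves.

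Apply Lemma 7 at most $\ell-s$ times, until the two bases coincide. By Lemma 8(b), each application costs at most
$$(8D+1)+2(6D+7)=20D+15$$
steps. Lemma 1 now gives $d_+(B,B')\le(40D+30)\ell\le70D\ell$. ■

By Theorem 1, both bounds in Theorem 2 are optimal up to a constant factor. For bounded regions, Lemma 1 gives the much better bound $d_+\le2d$.

It remains to compare the diameter with the number of inequalities. Let $h(N)$ be the largest diameter of the graph of a simple pointed polyhedron with at most $N$ facets. The linear Hirsch conjecture for polyhedra states that $h(N)=O(N)$.

**Theorem 3** *Every component of $SA(P)_+$ has diameter at most $70(h(m+n)+m)^2$. Moreover, these diameters are $O((m+n)^2)$ over all constraint collections if and only if $h(N)=O(N)$.*

**Proof.** Let $B$ and $B'$ be feasible bases. Perturb $b$ lexicographically so that $B$ stays feasible, no vertex is degenerate, and no new basis becomes feasible. Choose an objective whose unique optimum over $pol(P)$ is the vertex of $B'$. An optimal basis of the perturbed model belongs to that vertex, and is within $h(m+n)$ pivots of $B$. At most $m$ further pivots lead to $B'$. So $D\le h(m+n)+m$, and Theorem 2 gives the first assertion and the "if" part.

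Conversely, suppose that all components have diameter at most $c(m+n)^2$. Let a simple pointed polyhedron with $N$ facets have two vertices at distance $\Delta_0\ge1$. Let $Q$ describe the product of $\tau$ copies of it. The two vertices give $2^\tau$ vertices of $Q$, indexed by binary words.

A greedy choice yields exponentially many words at pairwise Hamming distance at least $\tau/4$. So for large $\tau$ we may apply Lemma 4 with $k=\tau N$ and $\gamma\ge\tau\Delta_0/4$. The resulting collection has $6\tau N$ inequalities, and therefore
$$\tau^2N\Delta_0/4\le36c\,\tau^2N^2 .$$
Thus $\Delta_0\le144cN$. ■

With the quasi-polynomial bound on $h$ of Kalai and Kleitman [4], every component of $SA(P)_+$ has diameter $(m+n)^{O(\log(m+n))}$.

## 5. Optimality in Simplex Adjacency Graphs

For an optimal vertex $v$ of a linear optimization model, $OptSA(P)^v$ is the subgraph of $SA(P)$ induced by the optimal bases of $v$. Its negative edges form $OptSA(P)^v_-$. Theorem 3 of [11] and its proof give a constraint collection $P'$ and an isomorphism $OptSA(P)^v\cong SA(P')$ that interchanges positive and negative edges. The connectivity of $OptSA(P)^v_-$ was the subject of a question of Kruse [6], answered in [11]. Our results determine how large its distances can be.

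**Theorem 4** *Let $OptSA(P)^v$ have diameter $D$. Two bases at distance $\ell$ in this graph that lie in the same component of $OptSA(P)^v_-$ have distance at most $70D\ell$ in that component.*

*For each power of two $t\ge4$, there is a model with $7t$ inequalities for which $D\le3t+3$, while $OptSA(P)^v_-$ is connected and has diameter at least $t(t+1)/2$.*

**Proof.** The first assertion is Theorem 2 applied to $P'$. For the second, take $A$ and $b$ from $P_t$, and consider
$$\max\{-b^Ty\mid -A^Ty\le0;\ y\ge0\}.$$
Its only vertex is $v=0$, and its dual feasible region is $pol(P_t)$. Its optimal bases are the complements of the feasible bases of $P_t$, and corresponding tableaus are negative transposes of each other. The assertion therefore follows from Theorem 1. ■

## References

[1] K. Bérczi, K. Knauer, L.P. Montejano, B. Nádor (2026), "Embracing Exchange Sequences and Oriented Matroid Polyhedron Diameter", arXiv:2606.19573.

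[2] R.J. Duffin (1965), "Topology of Series-Parallel Networks", *Journal of Mathematical Analysis and Applications* **10**, pp. 303–318.

[3] T. Gal (1985), "On the Structure of the Set Bases of a Degenerate Point", *Journal of Optimization Theory and Applications* **45**, pp. 577–589.

[4] G. Kalai, D.J. Kleitman (1992), "A Quasi-Polynomial Bound for the Diameter of Graphs of Polyhedra", *Bulletin of the American Mathematical Society* **26**, pp. 315–316.

[5] V. Klee, D.W. Walkup (1967), "The $d$-Step Conjecture for Polyhedra of Dimension $d<6$", *Acta Mathematica* **117**, pp. 53–78.

[6] H.-J. Kruse (1993), "On Some Properties of o-Degeneracy Graphs", *Annals of Operations Research* **46/47**.

[7] K. Kukharenko, L. Sanità (2026), "On the Number of Degenerate Simplex Pivots", *Mathematical Programming* **216**, pp. 757–791.

[8] J. Oxley (2011), *Matroid Theory*, 2nd ed., Oxford University Press.

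[9] L. Sanità (2026), "Polynomial Sequences of Simplex Pivots on 0/1-Polytopes", arXiv:2611.26830.

[10] F. Santos (2012), "A Counterexample to the Hirsch Conjecture", *Annals of Mathematics* **176**, pp. 383–412.

[11] G. Sierksma, G.A. Tijssen (2006), "Simplex Adjacency Graphs in Linear Optimization", *Algorithmic Operations Research* **1**(1), pp. 46–51.

[12] P. Zörnig, T. Gal (1996), "On the Connectedness of Optimum-Degeneracy Graphs", *European Journal of Operational Research* **95**, pp. 155–166.
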